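# SUPERPOSE: Designing stimuli before the forward mapping can be learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven stimulus design asks for a pseudoinverse of an unknown, many-to-one mapping from stimuli to neural responses. Simulations suggest that this can take less data than learning the mapping. We determine how much less for linear–nonlinear neural models with $n$ stimulus parameters, Gaussian training stimuli and noisy responses. For a neuron whose nonlinearity has $K$ monotone branches, $\Theta(n^{1-1/K})$ samples are necessary and sufficient. At this sample size no forward model explains a non-vanishing fraction of the response variance, and even the nonlinearity can be unidentifiable. The result follows from a general theorem. For every compact class of multi-neuron models with a nondegenerate spike-triggered average, the minimax design error is governed by a staircase with steps at $n^{1/2},n^{2/3},n^{3/4},\dots$, and a dimension-free criterion identifies the step at which it vanishes. One estimator, SUPERPOSE, attains all these thresholds using linear combinations of the training stimuli.

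## 1 Introduction

An experimenter who wants a given neural response must find a stimulus that evokes it, usually from few recordings. Goswami and Grover (2022) cast this as estimating a *pseudoinverse* of the forward mapping. They argued that direct estimation should need less data than inverting a fitted forward model or estimating a conditional density, and their method PATHFINDER did well in simulations with 50 stimulus parameters and as few as 50 samples. Their theorem concerns a noiseless population objective, so it leaves the question behind their work open: **how much data does design need, and how does this depend on the mapping being many-to-one?**

We answer this question for high-dimensional stimuli, when the neurons respond to a few unknown linear features of the stimulus. There are three findings.

First, design is polynomially cheaper than prediction. Any fixed design accuracy is reached with $O(n^{1-c})$ samples for some $c>0$, while nontrivial prediction needs $\Omega(n)$.

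Second, the exponent can be characterized for every model class (Theorem 1). For a nonlinearity with $K$ branches it is exactly $1-1/K$ (Theorem 2). A monotone neuron needs a number of samples independent of $n$, a unimodal neuron needs order $\sqrt n$, and a third branch raises this to $n^{2/3}$.

Third, design does not reduce to identifying the nonlinearity. One can drive a neuron to its target while being unable to tell whether its tuning curve is a peak or a trough (Theorem 3). So showing that two models are indistinguishable does not give a lower bound for design. The main step of our proof describes everything that *any* estimator can make the neuron do.

Sec. 2 states the problem and Sec. 3 reviews earlier work. Sec. 4 describes SUPERPOSE, Sec. 5 gives the results, and Sec. 6 discusses their limits. Proofs are in the supplementary sections.

## 2 Problem Statement and Notation

The dataset is $\mathcal D=\{(\theta_i,y_i)\}_{i=1}^N$. The stimuli $\theta_i$ are i.i.d. $\mathcal N(0,I_n)$, and $y_i$ is a noisy record of the response $g(\theta_i)\in[0,1]^m$. We make three assumptions.

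**(A1) Forward mapping.** $g(\theta)=\phi(W\theta)$, where $W\in\mathbb R^{d\times n}$ has orthonormal rows and the *link* $\phi:\mathbb R^d\to[0,1]^m$ is $L$-Lipschitz. Both are unknown. We write $z=W\theta$.

**(A2) Noise.** Given the response $r$, the record has a known density $p(y|r)$ with respect to a probability measure $\nu$, normalized so that $p(y|0)=1$. Distinct responses give distinct laws, and
$$|\log p(y|r)-\log p(y|r')|\le L|r-r'|.$$
Examples are Laplace noise, logistic noise, Gaussian noise clipped to a finite recording range, and binomial spike counts with probabilities bounded away from 0 and 1.

**(A3) Spike-triggered average.** For a known bounded vector-valued function $\Psi$, the matrix $B_\phi=\mathbb E[\Psi(y)z^T]$ satisfies $B_\phi^TB_\phi\succeq\kappa_0^2I_d$, where $\kappa_0>0$.

A *design problem* is a compact set $\mathcal I$ of pairs $(\phi,r)$. Its links satisfy (A1) and (A3) with common constants and a common $\Psi$, and its targets satisfy $r\in\phi(\{|z|\le R\})$. Links carry the topology of locally uniform convergence.

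*Problem Statement*: From $\mathcal D$ and a target $r$, find a stimulus $\hat\theta$ with $g(\hat\theta)\approx r$, subject to $|\hat\theta|\le\tau\sqrt n$. Here $\tau\in(0,1]$ is fixed, and $\tau=1$ allows the energy of a typical training stimulus. The map $r\mapsto\hat\theta$ is the estimated pseudoinverse. The minimax error over all estimators, randomized or not, is
$$\mathcal R_{n,N}=\inf_{\hat\theta}\ \sup_{(\phi,r)\in\mathcal I}\ \sup_W\ \mathbb E\,|\phi(W\hat\theta)-r|.$$
The sample complexity $N^*(n,\epsilon)$ is the least $N\ge1$ with $\mathcal R_{n,N}\le\epsilon$.

Limits are taken as $n\to\infty$, with everything except $N$ and $W$ fixed. Constants $c,C$ never depend on $n$, $N$, $W$ or the member of $\mathcal I$. We write $\gamma$ for the standard Gaussian measure or density, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

## 3 Background and existing approaches

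**Pseudoinverse estimation:** Goswami and Grover (2022) compare naive inversion, conditional density estimation, and a weighted regression that selects one branch of the inverse. For invertible planar maps, Okuno and Imaizumi (2021) show that inverse estimation has the usual regression rate. A recent preprint (arXiv:2612.36122) studies good neural predictors that are bad controllers. Our results concern the opposite situation.

**Index models:** Spike-triggered averaging (Chichilnisky 2001) and inverse regression (Li 1991) estimate the relevant features. When $N$ is proportional to $n$, Barbier et al. (2019) compute Bayes-optimal errors and Sawaya, Uematsu and Imaizumi (2024) estimate monotone links. Damian et al. (2024) use conditional Hermite moments to describe the cost of recovering the feature direction. They also construct links with prescribed moments by moving level sets. We use both ideas.

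**Estimation with few samples:** Scalar quantities such as explained variance can be estimated from $o(n)$ samples (Dicker 2014; Kong and Valiant 2018). Kong and Valiant also obtain fractional exponents, in their case caused by an unknown covariance. Chen, Liu and Mukherjee (2024) develop related moment methods for generalized linear models. Our scalar statistics are of this type. Skeja et al. (2026) give low-degree bounds for testing between two planted models.

These works estimate parameters or test hypotheses. Design requires an $n$-dimensional output that is judged by the unknown system itself, and we know of no earlier determination of its sample complexity in this regime.

## 4 SUPERPOSE

Consider the empirical spike-triggered average $\hat a=N^{-1}\sum_i(\lambda\cdot\Psi(y_i))\theta_i$. When $N\ll n$ it is almost entirely noise, with $|\hat a|^2$ of order $n/N$. The neurons ignore nearly all of that noise, because $W\hat a=B_\phi^T\lambda+O_P(N^{-1/2})$. So $\hat a$ is a poor estimate of a feature but a precise stimulus. SUPERPOSE extends this observation to higher orders.

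Define the symmetric Hermite tensors by $e^{v\cdot x-|v|^2/2}=\sum_jH_j(x)[v,\dots,v]/j!$. For a bounded function $\psi$ and a vector $\lambda$, put
$$T_{j,\psi}(\phi)=\mathbb E[\psi(y)H_j(z)],\qquad v=B_\phi^T\lambda .$$

- A **moment of order $j\ge0$** is a function $\phi\mapsto T_{j,\psi}(\phi)[v,\dots,v]\in\mathbb R$.
- A **probe of order $j\ge1$** is a function $\phi\mapsto T_{j,\psi}(\phi)[v,\dots,v,\cdot\,]\in\mathbb R^d$, with one slot left open.

Both are continuous in $\phi$, by dominated convergence. The function $\phi\mapsto B_\phi^T\lambda$ is a probe of order 1.

Fix $k\ge1$ and split the data into $k$ blocks of size $\lfloor N/k\rfloor$. Compute independent copies $\hat a_1,\dots,\hat a_{k-1}$ of $\hat a$ from the first $k-1$ blocks. For $j<k$, average over the last block to form
$$\hat M=\operatorname{avg}_i\psi(y_i)H_j(\theta_i)[\hat a_1,\dots,\hat a_j],\qquad 
\hat V=\operatorname{avg}_i\psi(y_i)H_{j+1}(\theta_i)[\hat a_1,\dots,\hat a_j,\cdot\,].\tag{1}$$
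When $N\gg n^{1-1/k}$, the number $\hat M$ estimates a moment of order $j$. The vector $\hat V$ is a linear combination of training stimuli, and $W\hat V$ approximates a probe of order $j+1$. Thus **stimuli reach one order higher than estimates do**, because the neurons perform the last contraction.

This suggests a dimension-free problem. A *$k$-cell* is a maximal subset of $\mathcal I$ on which the target and all moments of order less than $k$ are constant. Let $\mathcal V_k$ be the linear span of the probes of order at most $k$. A *rule* is a random element $V$ of $\mathcal V_k$ taking finitely many values. Define
$$\delta_k=\sup_{k\text{-cells }\mathcal C}\ \inf_{\text{rules }V}\ \sup_{(\phi,r)\in\mathcal C}\mathbb E\,|\phi(V(\phi))-r|.\tag{2}$$

SUPERPOSE estimates finitely many moments and uses them to choose a rule from a finite list. It draws $V$ from that rule and outputs the corresponding combination of vectors $\hat V$. The list, constructed in Supp. Sec. 1, depends on the design problem, $k$ and the accuracy, but not on $n$. Given the list, the running time is $O(Nn)$.

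## 5 Results

### 5.1 Theoretical Result: General Models

**Theorem 1.** *For every design problem and every $k\ge1$, the following hold.*

*(a) If $N/n^{1-1/k}\to\infty$, then $\limsup\mathcal R_{n,N}\le\delta_k$. SUPERPOSE attains this bound to any prescribed accuracy.*

*(b) If $N/n^{1-1/(k+1)}\to0$, then*
$$\liminf\mathcal R_{n,N}\ge\max\{c\,\delta_k^{\,d+1},\ \delta_k-C\tau\},$$
*where $c,C>0$ depend only on $d,m,L$.*

*(c) $\delta_k$ decreases to $0$ as $k\to\infty$.*

*Proof.* See Supp. Secs. 1–4. ∎

Call $k^*=\min\{k:\delta_k=0\}$ the *order* of the design problem. Applying (a) with $k=k^*$ and, if $k^*>1$, (b) with $k=k^*-1$ gives the sample complexity.

**Corollary.** *If $k^*<\infty$, then $N^*(n,\epsilon)=\Theta(n^{1-1/k^*})$ for every sufficiently small $\epsilon>0$. If $k^*=\infty$, each accuracy is attainable with some exponent below 1, but no exponent below 1 works for all accuracies.*

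For instance, if every accuracy is attainable with $O(n^{0.6})$ samples, then every accuracy is attainable with $O(\sqrt n)$ samples.

### 5.2 Theoretical Result: Neurons with $K$ Branches

Call a scalar noise model *complete* if the functions $r\mapsto\mathbb E[\psi(y)|r]$, with $\psi$ bounded, are dense in $C[0,1]$. Laplace and logistic noise are complete because their Fourier transforms do not vanish. Clipped Gaussian noise is complete because Gaussian convolutions are also analytic.

Let $\Phi_K^+$ consist of the $L$-Lipschitz links $\phi:\mathbb R\to[0,1]$ such that:

- $\mathbb E[z\phi(z)]\ge\kappa$;
- $\phi$ is alternately nondecreasing and nonincreasing on $K$ consecutive, possibly empty, intervals covering $\mathbb R$.

Define $\Phi_K^-$ in the same way, starting with a nonincreasing piece, and put $\Phi_K=\Phi_K^+\cup\Phi_K^-$. These classes are compact by Arzelà–Ascoli and convergence of the breakpoints in $[-\infty,\infty]$.

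We assume $R\ge1/L$ and $0<\kappa<L\,\mathbb P(|z|\le1/(2L))$. The upper limit is the largest possible value of $\mathbb E[z\phi(z)]$. Each link is paired with all its targets in $\phi(\{|z|\le R\})$.

**Theorem 2.** *Let $K\ge1$, and let the noise be complete and satisfy (A2).*

*(a) For one neuron with link in $\Phi_K$, the order is $K$. Hence, for every sufficiently small $\epsilon>0$,*
$$N^*(n,\epsilon)=\Theta\big(n^{1-1/K}\big).$$

*(b) Consider $m$ neurons $g_a(\theta)=\phi_a(w_a\cdot\theta)$ with independent noise, whose unknown unit filters have Gram matrix $\Gamma\succeq\kappa I$. If the links range over $\Phi_K^+$, the order for joint control is again $K$. If they range over $\Phi_K$, it is $K$ or $K+1$.*

*Proof.* See Supp. Sec. 5. ∎

### 5.3 Theoretical Result: Comparison with Model Fitting

**Theorem 3.** *Let $W$ be uniformly distributed, let $N<n$, and put $\omega=dN/n+d/\sqrt{n-N}$.*

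*(a) Even if $\phi$ is known, every forward estimate satisfies*
$$\mathbb E|\hat g(\theta)-g(\theta)|^2\ge(1-\omega)\,\mathbb E|g(\theta)-\mathbb Eg(\theta)|^2$$
*at a fresh stimulus $\theta$.*

*(b) Even if $\phi$ is known, every conditional density estimate satisfies $\mathbb E\log[\hat p(\theta|y)/\gamma(\theta)]\le C\omega$ at a fresh pair $(\theta,y)$.*

*(c) If $K\ge2$ and $\kappa$ is small enough, there are links $\phi^+\in\Phi_K^+\setminus\Phi_K^-$ and $\phi^-\in\Phi_K^-\setminus\Phi_K^+$ whose data distributions are at total variation distance $o(1)$ whenever $N=o(n^{1-1/(K+1)})$.*

*Proof.* See Supp. Sec. 6. Parts (a) and (b) use a standard argument and are included for comparison. ∎

For $K=2$ and $N=n^{0.6}$, for example, the design error tends to zero. Yet every forward model has vanishing explained variance, and for small $\kappa$ a peak cannot be told from a trough.

## 6 Discussion and Limitations

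**Source of the data-efficiency:** Goswami and Grover suggest that direct inversion gains by choosing the branch with the most datapoints. The gain here has a different source. Estimation error outside the relevant features ruins a predictor but does not affect the response to a stimulus. Extra branches of the link are a cost, since each adds one moment that must be learned.

**Design versus identification:** With $K$ branches, the moments of order below $K$ leave at most two candidate links. A probe of order $K$ separates them, so a single stimulus can be correct for both. With one moment fewer, a curve of candidates can remain. All available probes are affine along that curve, while the preimages of the target are not.

**Limitations of our study:**

- We assume white Gaussian stimuli, no repeated or adaptive trials, and a known noise law.
- The upper bounds extend to unclipped Gaussian noise by clipping it. We prove the lower bound only under (A2).
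- The constants come from compactness. We do not determine their dependence on $\epsilon$ and make no claim about performance at $n=50$.
- Theorem 1 determines exactly when the error vanishes, but it gives the exact nonzero error only as $\tau\to0$.
- The last case of Theorem 2(b) is unresolved.
- Theorem 3 says that fitted models are inaccurate. It does not say that every procedure built on them fails at design, and we do not analyze PATHFINDER itself.

---

# Supplementary Material

Write $\ell_\phi(y,z)=p(y|\phi(z))$. By (A1) and (A2), $C^{-1}\le\ell_\phi\le C$ and $|\nabla_z\ell_\phi|\le C$. Put
$$t_j^\phi(y)=\int\ell_\phi(y,z)H_j(z)\,d\gamma(z),\qquad\text{so that}\quad T_{j,\psi}(\phi)=\int\psi\,t_j^\phi\,d\nu .$$
Call two links *$k$-matched* if their $t_j$ agree $\nu$-almost everywhere for all $j<k$.

## Supp. Sec. 1: Proof of Theorem 1(a) and (c)

**Alignment.** Replace $\phi$ by $\phi(O\,\cdot)$, with $O$ orthogonal. This sends $B_\phi$ to $B_\phi O$ and each probe $V(\phi)$ to $O^TV(\phi)$. It leaves unchanged the moments, the values $\phi(V(\phi))$, and the set of forward mappings.

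Suppose $\phi$ and $\phi_0$ share their moments of order less than $k$. If $k=1$, they are $1$-matched. If $k\ge2$, the moments of order 1 give $B_\phi B_\phi^T=B_{\phi_0}B_{\phi_0}^T$, so a unique orthogonal change makes $B_\phi=B_{\phi_0}$. Since $B_{\phi_0}^T$ is onto $\mathbb R^d$, polarization shows that the links are then $k$-matched. We call this *aligning* $\phi$ with $\phi_0$.

**Lemma 1.** *Let $M$ and $V$ be the moment and probe corresponding to (1), and put $e_N=N^{-1}(1+n/N)^{k-1}$. Then*
$$\mathbb E|\hat M-M(\phi)|^2+\mathbb E|W\hat V-V(\phi)|^2\le Ce_N,\qquad \mathbb E|\hat V|^2\le C(1+ne_N).$$

*Proof.* The generating function of the $H_j$ gives
$$\mathbb E\,\psi(y)H_j(\theta)[u_1,\dots,u_j]=T_{j,\psi}[Wu_1,\dots,Wu_j],\qquad \mathbb E\,H_j(\theta)[u_1,\dots,u_j]^2\le j!\prod_l|u_l|^2 .$$
Fix a unit vector $e$ and condition on the $\hat a_l$. Then $e\cdot\hat V$ has mean $T_{j+1,\psi}[W\hat a_1,\dots,W\hat a_j,We]$ and variance at most $CN^{-1}\prod_l|\hat a_l|^2$.

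The $\hat a_l$ are independent, with $\mathbb E|\hat a_l|^2\le C(1+n/N)$ and $\mathbb E|W\hat a_l-B_\phi^T\lambda|^2\le C/N$. Summing over the rows $e$ of $W$ bounds $W\hat V-V(\phi)$. Summing over an orthonormal basis of $\mathbb R^n$ bounds $\hat V$. The same argument without $e$ bounds $\hat M-M(\phi)$. ∎

**Proof of (a).** The hypothesis gives $e_N\to0$. Fix $\epsilon>0$. For each $k$-cell $\mathcal C$, choose a rule with error below $\delta_k+\epsilon$ on $\mathcal C$. By continuity, this bound holds on an open set $U_{\mathcal C}\supset\mathcal C$.

Every point of the compact set $\mathcal I\setminus U_{\mathcal C}$ differs from $\mathcal C$ in its target or in a moment of order less than $k$. Hence there are a finite vector $\mathbf M_{\mathcal C}$, consisting of the target and such moments, and a number $\rho_{\mathcal C}>0$ with
$$|\mathbf M_{\mathcal C}(\phi,r)-\mathbf M_{\mathcal C}(\mathcal C)|<3\rho_{\mathcal C}\ \Longrightarrow\ (\phi,r)\in U_{\mathcal C}.$$
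The open sets on which this distance is below $\rho_{\mathcal C}$ cover $\mathcal I$. A finite subcover is the list used by SUPERPOSE.

The estimator selects the first listed cell whose estimated distance is below $2\rho_{\mathcal C}$ and applies its rule. It outputs $0$ if no cell qualifies or the energy bound is violated.

Only finitely many moments and probes occur. By Lemma 1, with probability tending to 1 uniformly, a cell with $(\phi,r)\in U_{\mathcal C}$ is selected, $|\hat\theta|\le\tau\sqrt n$, and $|W\hat\theta-V(\phi)|\le\epsilon$. The error is therefore at most $\delta_k+(1+L)\epsilon+o(1)$. ∎

**Proof of (c).** As $k$ grows, the cells shrink and $\mathcal V_k$ grows, so $\delta_k$ is nonincreasing. Suppose $\delta_k>\epsilon>0$ for all $k$. Take a $k$-cell witnessing this and a member $(\phi_k,r_k)$. Choose $|\lambda_k|\le R/\kappa_0$ with $\phi_k(B_{\phi_k}^T\lambda_k)=r_k$. The probe $B_\phi^T\lambda_k$ must have error above $\epsilon$ at some $\phi_k'$ in the same cell.

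Passing to a subsequence, we obtain links $\phi,\phi'$ with all moments equal and $\phi(B_\phi^T\lambda)\ne\phi'(B_{\phi'}^T\lambda)$. After alignment, $\ell_\phi(y,\cdot)$ and $\ell_{\phi'}(y,\cdot)$ have the same Hermite coefficients for almost every $y$, so they coincide. By (A2), $\phi=\phi'$, a contradiction. ∎

## Supp. Sec. 2: The shape of the posterior

In Supp. Secs. 2–4, $W$ has i.i.d. $\mathcal N(0,1/n)$ entries. We return to orthonormal rows in Supp. Sec. 4. Let $P_\phi$ be the resulting law of the data, and assume that $q=N/n$ is below a small constant.

Given $M\le N$ samples, let $\langle\cdot\rangle_\phi$ denote the posterior average computed with link $\phi$. Put
$$A_\phi=\langle W\rangle_\phi,\qquad S_\phi=\langle WW^T\rangle_\phi,\qquad z_i=W\theta_i .$$
Let $G=(\theta_i\cdot\theta_j/n)_{i,j\le M}$, and let $\mathcal G_M$ be the event $\|G-I\|\le\eta/2$, for a small constant $\eta\le1/2$ fixed below. This event implies the corresponding event for every subsample.

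The singular values of an $M\times n$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Hence $\mathbb P(\mathcal G_M^c)\le2e^{-cn}$.

**Lemma 2.** *On $\mathcal G_M$, for any records $y_i$, the posterior has the following properties.*

*(i) $\operatorname{Var}F(W)\le\frac Cn\langle|\nabla F|^2\rangle_\phi$ for smooth $F$.*

*(ii) For $\theta\neq0$ and $s=|\theta|/\sqrt n$, the vector $(W\theta-A_\phi\theta)/s$ has density at least $c$ on the unit ball.*

*The constants depend only on $d,m,L$.*

*Proof.* We use three standard facts (Bakry, Gentil and Ledoux 2014). Poincaré inequalities tensorize. Multiplying a density by a function bounded above and below changes its Poincaré constant by a bounded factor. A 1-strongly log-concave law has Poincaré constant at most 1. The decomposition below follows Bauerschmidt and Bodineau (2019).

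(i) Let $W^\perp$ be the part of $W$ orthogonal to the stimuli. It is independent of $Z=(z_i)_{i\le M}$ and is not updated by the records. Under the prior, write
$$z_i=u_i+\sqrt{1-\eta}\,\zeta_i,$$
where $\zeta$ is standard Gaussian and $u$ is an independent Gaussian with covariance $(G-(1-\eta)I)\otimes I_d$. The eigenvalues of this covariance lie in $[\eta/2,3\eta/2]$.

Given $u$ and the records, the $z_i$ are independent, and each has density within a constant factor of $\mathcal N(u_i,(1-\eta)I)$. Their joint law therefore has a Poincaré constant $C_0$ independent of $\eta$ and $u$.

The Hessian in $u_i$ of $\log\mathbb E_\zeta\,\ell_\phi(y_i,u_i+\sqrt{1-\eta}\,\zeta_i)$ is at most $\operatorname{Cov}(z_i|u)/(1-\eta)^2\preceq4C_0I$. Fix $\eta$ so that $2/(3\eta)\ge4C_0+1$. The posterior of $u$ is then 1-strongly log-concave.

For a function $F(Z)$ we have $\nabla_u\mathbb E[F|u]=\operatorname{Cov}(F,Z|u)/(1-\eta)$, whose squared norm is at most $4C_0\operatorname{Var}(F|u)$. The law of total variance gives
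$$\operatorname{Var}F\le(1+4C_0)\,\mathbb E\operatorname{Var}(F|u)\le C\,\mathbb E|\nabla F|^2 .$$
Tensorize with $\sqrt nW^\perp$. The map $(Z,\sqrt nW^\perp)\mapsto\sqrt nW$ is 2-Lipschitz, which gives (i).

(ii) Write $\theta=\sum_ic_i\theta_i+\theta^\perp$ and put $c_0=|\theta^\perp|/\sqrt n$. Then $W\theta=\sum_{i\ge0}c_iz_i$, where $z_0$ is an independent standard Gaussian and $s^2/2\le\sum_{i\ge0}c_i^2\le2s^2$.

Given $u$, draw each $z_i$ with $i\ge1$ by tossing a coin of fixed positive bias. On heads use $\mathcal N(u_i,(1-\eta)I)$, and on tails use the residual law. Conditional on $u$, the coins and the residual draws, $W\theta$ is Gaussian with some mean $\mu$ and covariance $\sigma^2I$.

We have $\sigma^2\le2s^2$ and $\mathbb E\sigma^2\ge cs^2$. So $\sigma^2\ge c's^2$ with probability at least some $c''>0$. By (i) and Jensen's inequality, $\mathbb E|\mu-A_\phi\theta|^2\le Cs^2$. Thus, with probability at least $c''/2$, both $\sigma^2\ge c's^2$ and $|\mu-A_\phi\theta|\le C's$ hold. On this event the conditional density of $(W\theta-A_\phi\theta)/s$ is bounded below on the unit ball. ∎

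For $b\in\mathbb R^{d\times n}$ with $\|b\|\le1/2$, define
$$Q_bf(x)=\mathbb E_\zeta f\big(bx+(I-bb^T)^{1/2}\zeta\big)=\sum_{j\ge0}\frac1{j!}\hat f_j\big[b^{\otimes j}H_j(x)\big],\qquad \hat f_j=\int fH_j\,d\gamma .\tag{3}$$
By orthogonality, the terms with $j\ge j_0$ have total $L^2(\gamma)$ norm at most $\|b\|^{j_0}\|f\|_{L^2(\gamma)}$. The next lemma is a quantitative form of the two-copy argument for random projections (Diaconis and Freedman 1984).

**Lemma 3.** *Suppose that $\mathcal G_M$ holds, $\|A_\phi\|\le1/2$, $\|b\|\le1/2$ and $|f(z)|\le1+|z|$. Then*
$$\int\big(\langle f(Wx)\rangle_\phi-Q_bf(x)\big)^2d\gamma(x)\le C\big(|A_\phi-b|^2+|S_\phi-I|^2+1/n\big).$$

*Proof.* Let $\mathcal K(\Sigma_{11},\Sigma_{22},\Sigma_{12})=\mathbb Ef(Z_1)f(Z_2)$ for a centered Gaussian pair with these covariance blocks. With $W,W'$ independent posterior draws, the left side equals
$$\big\langle\mathcal K(WW^T,W'W'^T,WW'^T)-\mathcal K(WW^T,I,Wb^T)-\mathcal K(I,W'W'^T,bW'^T)\big\rangle+\mathcal K(I,I,bb^T).$$
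Expand to first order at $(I,I,bb^T)$, a covariance with spectrum in $[3/4,5/4]$. Near this point $\mathcal K$ has bounded first and second derivatives, as one sees by differentiating the Gaussian density. Globally it grows at most linearly. The remainder is therefore everywhere at most $C$ times the squared displacement.

The constant terms cancel, as do the linear terms in the diagonal blocks. The remaining linear term is a bounded linear function of $(A_\phi-b)(A_\phi-b)^T$. The remainders are at most
$$C\big\langle|WW^T-I|^2+|WW'^T-bb^T|^2+|Wb^T-bb^T|^2\big\rangle .$$
Split each of these into squared mean and variance. The squared means total at most $C(|S_\phi-I|^2+|A_\phi-b|^2)$. By Lemma 2(i), the variances total at most $C(1+\operatorname{tr}S_\phi)/n\le C(1+|S_\phi-I|^2)/n$. ∎

## Supp. Sec. 3: The posterior mean is approximately linear in the moments

Fix a link $\phi_0$ and denote its quantities by the subscript $0$. For $i\le N$, compute the following under $\phi_0$ with sample $i$ left out: the posterior mean $b_i$ of $W$, and the posterior mean $U_i$ of $\ell_0(y_i,W\theta_i)$. Define
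$$\tilde\alpha_i(\phi)=\frac1{U_i}\sum_{j=1}^k\frac{t_j^\phi(y_i)\big[b_i^{\otimes(j-1)}H_{j-1}(\theta_i),\,\cdot\,\big]}{(j-1)!},\qquad \tilde A_\phi=\frac1n\sum_{i=1}^N\tilde\alpha_i(\phi)\theta_i^T.\tag{4}$$
The link $\phi$ enters (4) only through $t_1^\phi,\dots,t_k^\phi$, and the dependence on these is linear.

**Lemma 4.** *Let $\phi$ and $\phi_0$ be $k$-matched, and put $\Delta=q^k+1/n$. For small enough $q$,*
$$\mathbb E_0\big[1_{\mathcal G_N}\,n|A_\phi-\tilde A_\phi|^2\big]\le CN\Delta,\qquad \mathrm{KL}(P_0\|P_\phi)\le CN\Delta .$$

*Proof.* We add one sample at a time, as in the cavity method (Talagrand 2011). For $\chi\in\{\phi,\phi_0\}$, put
$$F^0_\chi=\ell_\chi,\qquad F^1_\chi=\nabla_z\ell_\chi,\qquad F^2_\chi=(\nabla_z\ell_\chi)z^T .$$
With $M$ samples, integration by parts in the posterior gives
$$A_\chi=\frac1n\sum_{i\le M}\alpha_{\chi,i}\theta_i^T,\qquad S_\chi=I+\frac1n\sum_{i\le M}\beta_{\chi,i},\tag{5}$$
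where $\alpha_{\chi,i}=\langle(F^1_\chi/\ell_\chi)(y_i,z_i)\rangle_\chi$ and $\beta_{\chi,i}=\langle(F^2_\chi/\ell_\chi)(y_i,z_i)\rangle_\chi$. On $\mathcal G_M$, any vectors $v_i$ satisfy
$$\Big|\frac1n\sum_iv_i\theta_i^T\Big|^2\le\frac2n\sum_i|v_i|^2.\tag{6}$$
In particular $|A_\chi|^2\le Cq\le1/4$ on $\mathcal G_M$. Using the posteriors for $M$ samples, define
$$D_M=\max_\chi\mathbb E_0\big[1_{\mathcal G_M}(|A_\chi-A_0|^2+|S_\chi-I|^2)\big],\qquad D_0=0 .$$

*Step 1: adding a sample.* Using the posteriors for the first $M-1$ samples, put $b=A_0$ and $U_\chi^s=\langle F_\chi^s(y_M,W\theta_M)\rangle_\chi$. Bayes' rule gives
$$\alpha_{\chi,M}=U^1_\chi/U^0_\chi,\qquad\beta_{\chi,M}=U^2_\chi/U^0_\chi .$$
Here $C^{-1}\le U_\chi^0\le C$ and $|U_\chi^1|\le C$.

Let $\|Y\|_*^2=\mathbb E[1_{\mathcal G_{M-1}}|Y|^2]$, where the first $M-1$ samples follow $P_0$ and $(\theta_M,y_M)$ independently follows $\gamma\otimes\nu$. Under $P_0$ the last sample has conditional density $U_0^0\le C$ with respect to $\gamma\otimes\nu$. Hence $\mathbb E_0[1_{\mathcal G_M}|Y|^2]\le C\|Y\|_*^2$.

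Put $D'=D_{M-1}+1/n$. Lemma 3, applied entrywise for each $y_M$, yields
$$\|U^s_\chi-Q_bF^s_\chi\|_*^2\le CD'.\tag{7}$$
For almost every $y$, the function $\ell_\phi-\ell_0$ has no Hermite component of degree below $k$. Differentiation and multiplication by $z$ each lower the least degree by at most one. Since $\|b\|^2\le Cq$, (3) and (7) give
$$\|U^s_\phi-U^s_0\|_*^2\le C\big(q^{(k-s)_+}+D'\big),\qquad s=0,1,2.\tag{8}$$
Consequently,
$$\|\alpha_{\phi,M}-\alpha_{0,M}\|_*^2\le C(q^{k-1}+D').\tag{9}$$
Similarly,
$$|\beta_{\phi,M}-\beta_{0,M}|\le C|U_\phi^2-U_0^2|+CY|U_\phi^0-U_0^0|,\qquad Y=\langle|W\theta_M|\rangle_0 .$$
By Jensen's inequality and the tower property, each moment of $Y$ is at most the corresponding prior moment of $|W\theta_M|$, which is bounded. Split according to whether $Y^2\le1/q$, and use $\mathbb E[Y^21_{Y^2>1/q}]\le q^k\,\mathbb EY^{2k+2}$. This gives
$$\|\beta_{\phi,M}-\beta_{0,M}\|_*^2\le C\big(q^{(k-2)_+}+D'/q\big).\tag{10}$$

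*Step 2: closing the recursion.* By exchangeability, the bounds (9) and (10) hold under $\mathbb E_0[1_{\mathcal G_M}\,\cdot\,]$ for every $i\le M$. By (5) and (6), the mean square of $A_\phi-A_0$ is at most $Cq$ times the right side of (9). By (5) and Cauchy–Schwarz, that of $S_\phi-S_0$ is at most $Cq^2$ times the right side of (10). Also $\mathbb E_0|S_0-I|^2\le\mathbb E|WW^T-I|^2\le C/n$. Therefore
$$D_M\le C\Delta+CqD_{M-1}.$$
When $Cq\le1/2$, induction gives $D_M\le2C\Delta$ for all $M\le N$.

*Step 3: the two bounds.* The $j$-th Hermite coefficient of $\nabla_z\ell_\phi$ is $t^\phi_{j+1}$. So $U_N\tilde\alpha_N(\phi)$ is the expansion (3) of $Q_bF_\phi^1$ truncated to degrees below $k$, and the omitted tail has mean square at most $Cq^k$. Together with (7) and the case $s=0$ of (8), this gives
$$\|\alpha_{\phi,N}-\tilde\alpha_N(\phi)\|_*^2\le C\Delta .$$
Exchangeability and (6) prove the first bound.

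The conditional divergence contributed by sample $M$ is at most $\int(U_0^0-U_\phi^0)^2/U_\phi^0\,d\gamma\,d\nu$. By (8), its expectation is at most $C\Delta+C\,\mathbb P(\mathcal G_{M-1}^c)\le C\Delta$. The chain rule proves the second bound. ∎

## Supp. Sec. 4: Proof of Theorem 1(b)

The hypothesis gives $N\Delta=N^{k+1}/n^k+N/n\to0$. Let $\hat\theta$ be any estimator, with worst-case error $\mathcal R$. We convert it into a rule.

Fix a $k$-cell $\mathcal C$ and a member $(\phi_0,r)$. Let $(\phi,r)\in\mathcal C$ be arbitrary, and align $\phi$ with $\phi_0$. All $o(1)$ terms below are uniform in these choices.

*Step 1: passing to the Gaussian prior.* The matrix $\bar W=(WW^T)^{-1/2}W$ has orthonormal rows, and $\mathbb E|W-\bar W|^2\le C/n$. By (A2), the divergence between the noise laws at $r_1$ and $r_2$ is at most $C|r_1-r_2|^2$. Generating the data from $\bar W$ instead of $W$ therefore changes the joint law of $(W,\mathcal D)$ by at most $C\sqrt{N/n}$ in total variation. So
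$$\mathbb E_\phi|\phi(\bar W\hat\theta)-r|\le\mathcal R+o(1).$$
On $\mathcal G_N$, Lemma 2(i) and $|A_\phi|^2\le Cq$ give $\langle|W\hat\theta|^2\rangle_\phi\le CN$. Hence
$$|W\hat\theta-\bar W\hat\theta|\le\|I-(WW^T)^{-1/2}\|\,|W\hat\theta|=O_P(\sqrt{N/n}).$$
The loss is bounded and Lipschitz, so $\mathbb E_\phi|\phi(W\hat\theta)-r|\le\mathcal R+o(1)$.

*Step 2: passing to the posterior mean.* Work on $\mathcal G_N$ and put $e=|\phi(A_\phi\hat\theta)-r|\le\sqrt m$. By Lemma 2(ii) and $|\hat\theta|\le\sqrt n$, the event $|W\hat\theta-A_\phi\hat\theta|\le e/(2L)$ has posterior probability at least $ce^d$. On that event the loss is at least $e/2$. Lemma 2(i) also gives $\langle|W\hat\theta-A_\phi\hat\theta|\rangle_\phi\le C\tau$. Thus
$$\langle|\phi(W\hat\theta)-r|\rangle_\phi\ge\max\{ce^{d+1},\,e-C\tau\}.$$
By Jensen's inequality, $\mathbb E_\phi e\le\mathcal R'+o(1)$, where
$$\mathcal R'=\min\{(\mathcal R/c)^{1/(d+1)},\ \mathcal R+C\tau\}.$$

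*Step 3: passing to a rule.* By Lemma 4 and Pinsker's inequality, we may replace $P_\phi$ by $P_0$, and then $A_\phi\hat\theta$ by $\tilde A_\phi\hat\theta$, at total cost $C\sqrt{N\Delta}+o(1)$. Therefore
$$\mathbb E_0|\phi(\tilde A_\phi\hat\theta)-r|\le\mathcal R'+o(1).\tag{11}$$

Each symmetric tensor $b_i^{\otimes(j-1)}H_{j-1}(\theta_i)$ in (4) is a linear combination of tensors $(B_{\phi_0}^T\lambda)^{\otimes(j-1)}$, with $\lambda$ in a fixed finite set. Replace $B_{\phi_0}$ by $B_\phi$ in these tensors. This changes nothing for aligned links when $k\ge2$, and no such factor occurs when $k=1$. Thus $\tilde A_\phi\hat\theta=V(\phi)$, where $V$ is a linear combination of functions
$$\phi\mapsto t_j^\phi(y_i)[B_\phi^T\lambda,\dots,B_\phi^T\lambda,\cdot\,],\qquad 1\le j\le k,$$
with coefficients that depend on $\mathcal D$, $\hat\theta$ and $\phi_0$, but not on $\phi$.

Almost surely these functions are uniform limits of probes. Indeed, $C([0,1]^m)$ is separable. So for $\nu$-almost every $y$, each ball around $p(y|\cdot)$ contains $p(y'|\cdot)$ for a set of $y'$ of positive measure, and we may take $\psi$ to be the normalized indicator of that set.

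Under $P_0$, then, $V$ is a random element of the closure of $\mathcal V_k$ in the separable space $C(\mathcal I;\mathbb R^d)$. It can be approximated in probability by rules. Since $\phi(V(\phi))$ is unaffected by alignment, (11) bounds the error of $V$ at every member of $\mathcal C$. The cell was arbitrary, so $\delta_k\le\mathcal R'+o(1)$. This is (b). ∎

## Supp. Sec. 5: Proof of Theorem 2

By completeness, choose a bounded $\Psi$ with $|\mathbb E[\Psi(y)|r]-r|\le\kappa/2$ for all $r$. Then $B_\phi\ge\kappa/2$ on $\Phi_K$, so (A3) holds.

### Upper bound for one neuron: $\delta_K=0$

We use the sign-change argument of the Markov moment problem (Krein and Nudelman 1977). Suppose that distinct $\phi,\phi'\in\Phi_K$ share their moments of order less than $k$. If $k\ge2$, their positive numbers $B_\phi$ and $B_{\phi'}$ agree. For each $j<k$, completeness then shows that $\phi$ and $\phi'$ push $H_j\,d\gamma$ forward to the same signed measure. Hence, for every $\rho$, the step function
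$$1_{\{\phi>\rho\}}-1_{\{\phi'>\rho\}}$$
is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$.

Choose $\rho$ for which this function is not almost everywhere zero. It must change sign at least $k$ times, since otherwise a polynomial of degree less than $k$ would match its signs. So there are $k+1$ points along which $\phi$ alternately rises and falls strictly, while $\phi'$ does the opposite. This forces $k\le K$. If $k=K$, one link lies outside $\Phi_K^+$ and the other lies outside $\Phi_K^-$.

A $K$-cell therefore contains at most two links. If it contains one, a multiple of the probe $B_\phi$ hits a preimage of the target. This always applies when $K=1$, because $\Phi_1^-$ is empty.

If the cell contains two links, they share $B_\phi$, and the case $k=K+1$ shows that some $T_{K,\psi}$ differs between them. A linear combination of the probes $B_\phi$ and $B_\phi^{K-1}T_{K,\psi}(\phi)$ can then take any two prescribed values on the two links. Prescribe a preimage of the target for each.

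### Lower bound for one neuron: $\delta_{K-1}>0$ when $K\ge2$

For $x_1<\dots<x_K$, let $J(x)=(x_1,x_2)\cup(x_3,x_4)\cup\cdots$, with $x_{K+1}=\infty$. Put
$$\mathbf m(x)=\Big(\int_{J(x)}z^j\,d\gamma\Big)_{j=0}^{K-1},\qquad \mathbf s=(1,-1,1,\dots),\qquad\mathbf e=(0,\dots,0,1).$$
The Jacobian $\partial\mathbf m_j/\partial x_i=-\mathbf s_i\gamma(x_i)x_i^j$ is a scaled Vandermonde matrix, so $\mathbf m$ is a local diffeomorphism. Near a base point $x^\circ$, define
$$x^t(\rho)=\mathbf m^{-1}\big(\mathbf m(x^\circ+\rho\mathbf s)+t\mathbf e\big).$$
The Lagrange identity $\sum_ix_i^j/\prod_{l\ne i}(x_i-x_l)=1_{\{j=K-1\}}$, valid for $0\le j<K$, gives the derivatives in $t$:
$$\dot x_i=(-1)^Kv_i,\qquad v_i=\frac1{\gamma(x_i)\prod_{l\ne i}|x_i-x_l|},\qquad \ddot x_i=v_i\Big[x_iv_i-\sum_{l\ne i}\frac{v_i-v_l}{x_i-x_l}\Big].$$

Take $x_i^\circ=3^i/(4L)$ for $i<K$. As $x_K^\circ\to\infty$, the value $v_K$ grows faster than any power of $x_K^\circ$, and the other $v_i$ tend to 0. The bracket then tends to $-\infty$ for $i<K$ and to $+\infty$ for $i=K$. Fix $x_K^\circ$ so large that every $\ddot x_i$ is nonzero, and so that $x_i^\circ-2x_j^\circ+x_l^\circ=0$ only when $i=j=l$. For all small $t_0>0$,
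$$x_i^{-t_0}(0)-2x_j^0(0)+x_l^{t_0}(0)\ne0\qquad\text{for all }i,j,l.\tag{12}$$
For equal indices this follows from $\ddot x_i\neq0$, and for the others from continuity.

For small $h$ and $|t|,|\rho|\le h$, the derivative $\partial_\rho x^t(\rho)$ is close to $\mathbf s$, so the sets $J(x^t(\rho))$ decrease in $\rho$. The function
$$\xi_t(z)=\int_{-h}^h1\{z\in J(x^t(\rho))\}\,d\rho$$
is therefore 2-Lipschitz. It makes $K$ strictly monotone transitions between $0$ and $2h$, is constant elsewhere, and equals $h$ exactly at the points $x^t_i(0)$. Put
$$\phi_t(z)=(1-\epsilon)\min\{1,(1/2+Lz)_+\}+\epsilon\,\xi_t(z),\qquad r=1-\epsilon+\epsilon h .$$
The ramp ends at $1/(2L)$, before $\xi_t$ begins. For small $\epsilon$ and $h$ we have $\phi_t\in\Phi_K^+$ and $r\in\phi_t([-R,R])$.

The function $\bar\psi(r)=\mathbb E[\psi(y)|r]$ is Lipschitz. So $\bar\psi(\phi_t(z))$ is a function independent of $t$ plus
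$$\epsilon\int_{-h}^h\bar\psi'(r+\epsilon\rho)\,1\{z\in J(x^t(\rho))\}\,d\rho .$$
By the definition of $x^t$, it follows that $T_{j,\psi}(\phi_t)$ is constant in $t$ for $j\le K-2$ and affine in $t$ for $j=K-1$.

If $K\ge3$, then $B_{\phi_t}$ is constant. If $K=2$, moments of order 0 and probes of order 1 involve no contraction with $B_{\phi_t}$. In both cases the pairs $(\phi_t,r)$ lie in one $(K-1)$-cell, and $V(\phi_t)$ is affine in $t$ for every $V\in\mathcal V_{K-1}$.

Fix a small $t_0\le h$. The three numbers $V(\phi_t)$, for $t\in\{-t_0,0,t_0\}$, form an arithmetic progression. By (12), one of them is at distance at least $c$ from $\phi_t^{-1}(r)$, with $c>0$ independent of $V$. By the shape of $\phi_t$, the sum of the three errors $|\phi_t(V(\phi_t))-r|$ is then at least some $c'>0$. Averaging over any rule gives $\delta_{K-1}\ge c'/3$. This proves (a).

### Several neurons

The joint link is $\phi(z)_a=\phi_a((\Gamma^{1/2}z)_a)$. Applying $\Psi$ to each record gives $B_\phi=\operatorname{diag}(B_{\phi_a})\Gamma^{1/2}$. So (A1)–(A3) hold with adjusted constants.

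The moments with $\psi$ depending only on $y_a$, and with $\lambda$ the $a$-th basis vector, are those of neuron $a$. By the sign-change argument, a $K$-cell determines every $\phi_a$ when the links lie in $\Phi_K^+$, and a $(K+1)$-cell does so when they lie in $\Phi_K$.

The moments of order 1 determine $B_\phi B_\phi^T$, and hence $\Gamma$. When $K=1$, moments of order 0 suffice. They determine $\mathbb E[g_ag_b]$ by completeness, and the derivative of this quantity in $\Gamma_{ab}$ is $\mathbb E[\phi_a'(w_a\cdot\theta)\phi_b'(w_b\cdot\theta)]>0$. The relevant cells are thus singletons, which gives the upper bounds.

For the lower bound, take $\Gamma=I$. Give neuron 1 the links $\phi_t$, and give the others the ramp $\min\{1,(1/2+Lz)_+\}$ with target $1/2$. Integrating over $z_1$ first shows again that all moments of order below $K-1$ are constant in $t$, and that all of $\mathcal V_{K-1}$ is affine in $t$. The argument above applies to the first coordinate. ∎

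## Supp. Sec. 6: Proof of Theorem 3

**(a) and (b).** Reveal every $W\theta_i$ to the estimator. Two independent posterior draws $W,W'$ agree on the span of the stimuli. Their remaining parts are conditionally independent and rotation invariant in $n-N$ dimensions. Hence $\mathbb E\|WW'^T\|\le\omega$.

For $f\in L^2(\gamma)$, the Hermite expansion gives
$$\operatorname{Cov}_\theta\big(f(W\theta),f(W'\theta)\big)\le\|WW'^T\|\operatorname{Var}f .$$
So the posterior mean of $f(W\theta)$ has expected variance at most $\omega\operatorname{Var}f$. Taking $f$ to be each coordinate of $\phi$ proves (a).

For (b), take $f_y=\ell_\phi(y,\cdot)/t_0^\phi(y)$, which is bounded. The law of a fresh $y$ does not depend on $W$, so the optimal estimate is $\gamma(\theta)$ times the posterior mean of $f_y(W\theta)$. Its expected logarithmic gain is its divergence from $\gamma$. This is at most its $\chi^2$-divergence, whose expectation is at most $C\omega$.

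**(c).** The theorem of Hobby and Rice (1965) says that for any $K$ integrable functions there is a $\pm1$-valued function, with at most $K$ sign changes, that is orthogonal to all of them. Apply it to $1,z,\dots,z^{K-1}$ under $\gamma$. The sign-change argument forces exactly $K$ changes. So there is an $x^*$ with $\mathbf m(x^*)=\mathbf m_{\mathbb R}/2$, where $\mathbf m_{\mathbb R}$ lists the first $K$ moments of $\gamma$.

Near $x^*$, define $\iota(x)=\mathbf m^{-1}(\mathbf m_{\mathbb R}-\mathbf m(x))$. The sets $J(x)$ and $J(\iota(x))^c$ have the same Gaussian moments of degree below $K$, and $D\iota(x^*)=-I$. Since $K\ge2$, we can choose $x^\circ$ near $x^*$ with $\int_{J(x^\circ)}z\,d\gamma>0$. Put
$$\phi^+=\epsilon\int_{-h}^h1_{J(x^\circ+\rho\mathbf s)}\,d\rho,\qquad \phi^-=\epsilon\int_{-h}^h1_{J(\iota(x^\circ+\rho\mathbf s))^c}\,d\rho .$$

For small $h$, both families of sets decrease in $\rho$, with endpoint speeds close to 1. For small $\epsilon$, the two links are $L$-Lipschitz and make $K$ transitions in opposite directions. They share a positive value of $\mathbb E[z\phi(z)]$, so they lie in the stated classes when $\kappa$ is at most this value.

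The level-set formula of Supp. Sec. 5 shows that they are $K$-matched. Lemma 4 with $k=K$, Pinsker's inequality, and the comparison of priors in Step 1 of Supp. Sec. 4 complete the proof. ∎
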